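# A short convergence proof for the sum-of-squares hierarchy for the copositive cone over a symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishijima and Nakata introduced a sum-of-squares (SOS) inner-approximation hierarchy for the copositive (COP) cone over a symmetric cone and deduced its convergence from Reznick's Positivstellensatz. We first give a short proof of their theorem, for every symmetric cone and every tensor order, that assumes no Positivstellensatz. It rests on two elementary facts: the squares of an orthonormal basis of forms have a constant sum on the sphere, and $2a(a-b)=(a-b)^2+(a^2-b^2)$. Second, we read off from the proof an explicit certificate and a bound on the depth. We then compare the argument with the existing ones.

## 1 Introduction

The subject of this paper is the cone of tensors that are copositive over a symmetric cone, such as a nonnegative orthant, a second-order cone, or a semidefinite cone. COP cones and their duals give convex reformulations of NP-hard problems [7]. In computations they are therefore replaced by hierarchies of tractable cones, and the first requirement on an inner hierarchy is that it reach every interior point.

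Parrilo [16] proposed an SOS-based hierarchy for matrices that are copositive over a nonnegative orthant. Nishijima and Nakata [15] extended it to tensors of any order over any symmetric cone, under the name of the NN-type hierarchy. Their main theorem [15, Theorem 3.4, with Proposition 3.2] states that its levels form an increasing sequence of closed convex subcones of the COP cone that covers the interior. Nishijima [14] later showed that the hierarchy for tensors of order two is not exact when the rank is at least five.

The difficult step in [15] is supplied by a theorem of Reznick [18]: a positive definite form becomes an SOS after multiplication by a power of the squared norm. Müller-Hermes et al. [13] simplified Reznick's proof. Other routes use polynomial kernels [9, 10], a quantum de Finetti theorem [5, 12], or Putinar's theorem [1, 17, 19].

Our aim is to prove the theorem of Nishijima and Nakata from first principles, including this step. On the unit sphere, we scale a positive form so that it equals $1-h$ with $|h|<1$. First, $1-h^{2k}$ is an SOS there for large $k$, because $h^k$ decays exponentially while the space of forms containing it has only polynomially growing dimension. Second, the identity $2(1-h^j)=(1-h^j)^2+(1-h^{2j})$ halves the exponent, and repeating it brings us back to $1-h$.

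Both ingredients have precedents. The closest is the work of Barvinok [2], who used invariance under the orthogonal group and the same dimension count to compare the maximum of a form with its $L^{2k}$ norm. Our first step is his estimate, written as an SOS identity. The halving identity is a standard tool for Archimedean quadratic modules; see, for example, [20, Eq. (3.5)]. Bounding a form through an SOS bound on one of its powers is also familiar from approximation algorithms [3]. Our contribution is the observation that these facts alone prove convergence. We are not aware of an earlier proof along these lines.

Sect. 2 fixes the notation, and Sect. 3 contains the proof and the depth bound. Sect. 4 compares the proof with earlier ones, and Sect. 5 concludes. Appendix A treats the convergence of the other hierarchies of [15].

## 2 Preliminaries

### 2.1 Euclidean Jordan algebra and symmetric cone

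Let $(\mathbb E,\circ,\bullet)$ be a Euclidean Jordan algebra of dimension $n\ge1$, with product $\circ$, associative inner product $\bullet$, and identity $e$. Its symmetric cone is $\mathbb E_+=\{x\circ x\mid x\in\mathbb E\}$. We write
$$q(x):=x\bullet x,\qquad S:=\{x\in\mathbb E\mid q(x)=1\}.$$
Associativity of the inner product gives $e\bullet(x\circ x)=q(x)$. Hence $x\circ x\ne0$ for $x\in S$.

### 2.2 Forms and sums of squares

Let $H^d$ be the space of real homogeneous polynomial functions (forms) of degree $d$ on $\mathbb E$. Its dimension
$$D_d=\binom{n+d-1}{n-1}$$
is a polynomial in $d$. Let $\sigma$ be the uniform probability measure on $S$. A form that vanishes on $S$ is zero, so $\int_S uv\,d\sigma$ is an inner product on $H^d$. Orthonormality of forms always refers to this inner product.

Let $\Sigma^{2d}$ be the convex cone of sums of squares of elements of $H^d$. The form $q$ is an SOS, and a product of two SOS forms is an SOS.

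The cone $\Sigma^{2d}$ is closed. Indeed, if $u_1,\dots,u_{D_d}$ is an orthonormal basis of $H^d$, the elements of $\Sigma^{2d}$ are the forms $f=\sum_{i,j}G_{ij}u_iu_j$ with $G$ positive semidefinite, and $\operatorname{tr}G=\int_Sf\,d\sigma$. Along a convergent sequence of such forms the matrices $G$ stay bounded, and any accumulation point of them represents the limit.

### 2.3 Copositive cone

Fix $m\ge1$. Let $\mathcal S^{n,m}(\mathbb E)$ be the space of symmetric tensors of order $m$ over $\mathbb E$, with the inner product $\langle\cdot,\cdot\rangle$ induced by $\bullet$. Sending $\mathcal A$ to the form $\langle\mathcal A,x^{\otimes m}\rangle$ is a linear isomorphism onto $H^m$. The COP cone over $\mathbb E_+$ is
$$\mathcal{COP}:=\{\mathcal A\in\mathcal S^{n,m}(\mathbb E)\mid\langle\mathcal A,y^{\otimes m}\rangle\ge0\text{ for all }y\in\mathbb E_+\}.$$

## 3 Sum-of-squares-based inner-approximation hierarchy

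We prove a statement about forms in Sect. 3.1 and deduce the main theorem in Sect. 3.2. The depth bound in Sect. 3.3 is a supplement.

### 3.1 Certificate for homogeneous polynomials

**Lemma 3.1.** *If $g\in H^d$ satisfies $g^2\le1/D_d$ on $S$, then $q^d-g^2\in\Sigma^{2d}$.*

*Proof.* Put $D=D_d$. Choose an orthonormal basis $u_1,\dots,u_D$ of $H^d$ such that $g=cu_1$ for a real number $c$. Then $c^2=\int_Sg^2\,d\sigma\le1/D$.

For an orthogonal transformation $Q$ of $\mathbb E$, the forms $u_i(Qx)$ are again an orthonormal basis. Two orthonormal bases differ by an orthogonal matrix, so $\sum_iu_i(Qx)^2=\sum_iu_i(x)^2$. Thus $\sum_iu_i^2$ is constant on $S$, and integration shows that the constant is $D$. By homogeneity, $\sum_iu_i^2=Dq^d$. Therefore
$$q^d-g^2=\Big(\frac1D-c^2\Big)u_1^2+\frac1D\sum_{i=2}^Du_i^2,\tag{1}$$
which is an SOS. ∎

The next proposition is the statement that [15] imports from [18].

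**Proposition 3.2.** *If $f\in H^{2m}$ is positive on $S$, then $q^rf\in\Sigma^{2(r+m)}$ for some integer $r\ge0$.*

*Proof.* Scale $f$ so that $\min_Sf+\max_Sf=2$, and put $h:=q^m-f$. Then $\rho:=\max_S|h|<1$. Since $D_{2mk}$ is a polynomial in $k$, there is $k\in\{1,2,4,8,\dots\}$ with
$$D_{2mk}\,\rho^{2k}\le1.\tag{2}$$
Let $F_j:=q^{mj}-h^j$, so that $F_1=f$. Lemma 3.1 with $g=h^k$ and $d=2mk$ shows that $F_{2k}$ is an SOS.

The identity $2a(a-b)=(a-b)^2+(a^2-b^2)$ with $a=q^{mj}$ and $b=h^j$ reads
$$2q^{mj}F_j=F_j^2+F_{2j}.\tag{3}$$
Hence, if $q^tF_{2j}$ is an SOS for an integer $t\ge0$, then so is $q^{t+mj}F_j$. Applying this for $j=k,k/2,\dots,1$ shows that $q^{m(2k-1)}f$ is an SOS. ∎

Written out, the certificate is
$$q^{m(2k-1)}f=\sum_{j\in\{1,2,4,\dots,k\}}\frac1{2j}\big(q^{m(k-j)}F_j\big)^2+\frac1{2k}F_{2k},\tag{4}$$
where $F_{2k}$ is expanded by (1).

### 3.2 Approximation hierarchy for symmetric tensors

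For $\mathcal A\in\mathcal S^{n,m}(\mathbb E)$, define
$$f_{\mathcal A}(x):=\langle\mathcal A,(x\circ x)^{\otimes m}\rangle\in H^{2m}.$$
Thus $\mathcal A\in\mathcal{COP}$ exactly when $f_{\mathcal A}\ge0$ on $S$. The NN-type hierarchy consists of the sets
$$\mathcal K_r:=\{\mathcal A\in\mathcal S^{n,m}(\mathbb E)\mid q^rf_{\mathcal A}\in\Sigma^{2(r+m)}\}\qquad(r=0,1,2,\dots),$$
which are denoted by $\mathcal K^{n,m}_{\mathrm{NN},r}(\mathbb E_+)$ in [15].

The theorem in [15] also describes these sets in coordinates. For that purpose, let $\phi\colon\mathbb E\to\mathbb R^n$ be a linear isometry, and put
$$z\lozenge w:=\phi\big(\phi^{-1}(z)\circ\phi^{-1}(w)\big),\qquad\psi(\mathcal A)(z):=\langle\mathcal A,\phi^{-1}(z)^{\otimes m}\rangle.$$

**Theorem 3.3** (Nishijima and Nakata [15, Proposition 3.2 and Theorem 3.4]).

(i) *Every $\mathcal K_r$ is a closed convex cone, and $\mathcal K_r\subseteq\mathcal K_{r+1}\subseteq\mathcal{COP}$.*

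(ii) $\operatorname{int}\mathcal{COP}\subseteq\bigcup_{r\ge0}\mathcal K_r$.

(iii) *The map $\psi$ sends $\mathcal{COP}$ onto the cone of forms of degree $m$ on $\mathbb R^n$ that are nonnegative on $\phi(\mathbb E_+)$. It sends $\mathcal K_r$ onto the cone of forms $\theta$ of degree $m$ for which $(z^\top z)^r\theta(z\lozenge z)$ is an SOS. Statements (i) and (ii) also hold for these image cones.*

*Proof.* (i) The set $\mathcal K_r$ is the preimage of the closed convex cone $\Sigma^{2(r+m)}$ under the linear map $\mathcal A\mapsto q^rf_{\mathcal A}$. If $q^rf_{\mathcal A}$ is an SOS, then so is $q^{r+1}f_{\mathcal A}$, and $f_{\mathcal A}\ge0$ on $S$.

(ii) Let $\mathcal A\in\operatorname{int}\mathcal{COP}$ and $x\in S$, and put $y=x\circ x\ne0$. For some $\delta>0$ we have $\mathcal A-\delta y^{\otimes m}\in\mathcal{COP}$. Pairing with $y^{\otimes m}$ gives
$$f_{\mathcal A}(x)\ge\delta(y\bullet y)^m>0.$$
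Thus $f_{\mathcal A}$ is positive on $S$, and Proposition 3.2 gives $\mathcal A\in\mathcal K_r$ for some $r$.

(iii) The map $\psi$ is a linear isomorphism onto the forms of degree $m$ on $\mathbb R^n$. For $z=\phi(x)$, the definitions give
$$\psi(\mathcal A)(z)=\langle\mathcal A,x^{\otimes m}\rangle,\qquad(z^\top z)^r\,\psi(\mathcal A)(z\lozenge z)=q(x)^rf_{\mathcal A}(x).$$
These equalities identify the two images, because an invertible linear substitution preserves sums of squares. A linear isomorphism also preserves closed convex cones, inclusions, and interiors. ∎

**Remark 3.4.** The only property of $x\mapsto x\circ x$ used in (i) and (ii) is that it is a homogeneous quadratic map from a Euclidean space onto the cone and vanishes only at the origin. The same proof therefore covers the extension to formally real SOS cones in [15, Remark 3.5].

### 3.3 Bound on the depth parameter

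**Corollary 3.5.** *Let $\mathcal A\in\operatorname{int}\mathcal{COP}$ and $\varepsilon:=\min_Sf_{\mathcal A}/\max_Sf_{\mathcal A}\in(0,1]$. Then $\mathcal A\in\mathcal K_r$ for every integer*
$$r\ge\frac{2nm}{\varepsilon}\ln\Big(1+\frac m\varepsilon\Big).$$

*Proof.* If $n=1$, then $f_{\mathcal A}$ is a positive multiple of $q^m$ and $\mathcal A\in\mathcal K_0$. Let $n\ge2$. In the proof of Proposition 3.2 we have $\rho=(1-\varepsilon)/(1+\varepsilon)\le\exp(-2\varepsilon)$. For $0<t<1$, the series $\sum_dD_dt^d=(1-t)^{-n}$ gives $D_d\le t^{-d}(1-t)^{-n}$. Taking $t=m/(m+\varepsilon)$, we obtain
$$D_{2mk}\,\rho^{2k}\le\Big(1+\frac\varepsilon m\Big)^{2mk}\Big(1+\frac m\varepsilon\Big)^n\exp(-4k\varepsilon)\le\Big(1+\frac m\varepsilon\Big)^n\exp(-2k\varepsilon).$$
Thus (2) holds whenever $k\ge k_0:=\frac n{2\varepsilon}\ln(1+m/\varepsilon)$. As $k_0\ge\ln2>1/2$, some $k\in\{1,2,4,\dots\}$ lies in $[k_0,2k_0]$. For this $k$ we have $\mathcal A\in\mathcal K_{m(2k-1)}$ and $m(2k-1)<4mk_0$. Theorem 3.3(i) completes the proof. ∎

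## 4 Comparison with other proofs

The passage from Proposition 3.2 to Theorem 3.3 is routine and follows [15]. The proofs differ in how they obtain Proposition 3.2, as Table 1 shows.

**Table 1.** Ingredients of the proofs of Proposition 3.2

| Approach | Ingredients |
|---|---|
| Reznick [18]; Müller-Hermes et al. [13] | Hilbert- or Chiribella-type identities, an explicit inverse operator, and bounds on iterated Laplacians |
| Polynomial kernels [9, 10] | Spherical harmonics, the Funk–Hecke formula, and eigenvalue estimates |
| Spectral hierarchy [5, 12] | A quantum de Finetti theorem and a transfer from the complex to the real setting |
| Putinar's theorem [17], proved as in [1, 19] | A penalty term extending positivity to a polytope, Pólya's theorem, and homogenization |
| This paper | Identities (1) and (3), and polynomial growth of $D_d$ |

The first two approaches become shorter if no rate is wanted. Even then, one must construct a smoothing operator, show that it preserves the forms of degree $2m$ on the sphere, and show that it tends to the identity on them. One then inverts the operator and replaces an integral of squares by a finite sum. Sect. 3.1 needs none of these steps. Its only limiting argument is (2), and its certificate (4) is finite from the outset.

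The longer arguments yield information that Theorem 3.3 does not require. Reznick represents $q^rf$ as a sum of even powers of linear forms, which our proof does not do. His sufficient depth is of order $nm^2/\varepsilon$, so Corollary 3.5 has a better dependence on $m$ and a worse dependence on $\varepsilon$ by a logarithmic factor. For fixed $n$ and $m$, the kernel method of Fang and Fawzi [10] gives depth $O(\varepsilon^{-1/2})$, and Blomenhofer et al. [4] have announced $O(\varepsilon^{-1/4})$. We do not improve on these rates.

## 5 Conclusion and future work

We proved the convergence theorem for the NN-type hierarchy in full generality, using an orthonormal basis and repeated halving of an exponent. The proof also gave an explicit certificate and a depth bound.

The dimension count in (2) uses all forms on $\mathbb E$, although $h^k$ is a polynomial in $x\circ x$. It is natural to ask whether this extra structure leads to smaller depth bounds for particular symmetric cones.

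## Appendix A Hierarchies defined by Jordan frames

For completeness, we verify the convergence statements of [15, Sect. 4], which are independent of Theorem 3.3. We claim no novelty for these arguments.

We use standard facts from [11, Chap. III]. The cone $\mathbb E_+$ is closed and consists of the sums $\sum_it_ic_i$, where $t\ge0$ and $c=(c_i)$ is a Jordan frame, taken in any order. The trace is a linear functional that equals $1$ on every member of a Jordan frame. In particular, $B:=\{y\in\mathbb E_+\mid\operatorname{tr}y=1\}$ is compact.

Put $p(y):=\langle\mathcal A,y^{\otimes m}\rangle$ and $p_c(t):=p(\sum_it_ic_i)$. Then $\mathcal A\in\mathcal{COP}$ exactly when every $p_c$ is nonnegative on the orthant, and one ordering of each frame suffices. This is the characterization in [15, Theorem 4.5]. Suppose that the usual COP cone is the intersection of a decreasing sequence of cones. Exchanging the intersection over frames with the intersection over levels gives the convergence of the induced outer hierarchy [15, Proposition 4.9].

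The inner hierarchy of [15, Proposition 4.7] is derived from that of de Klerk and Pasechnik [8]. It takes $m=2$ and requires $(\sum_it_i)^rp_c(t)$ to have nonnegative coefficients for every frame $c$. These linear inequalities define an increasing sequence of closed convex subcones of $\mathcal{COP}$. Put $N=r+2$. As in Bomze and de Klerk [6], the multinomial theorem shows that the coefficient of $t^\alpha$, for $|\alpha|=N$, is
$$\frac{r!}{\prod_i\alpha_i!}\Big(N^2p(y)-\sum_i\alpha_ip(c_i)\Big),\qquad y:=\frac1N\sum_i\alpha_ic_i.$$
The points $y$ and $c_i$ lie in $B$. If $\mathcal A\in\operatorname{int}\mathcal{COP}$, then $\min_Bp>0$, by the argument in Theorem 3.3(ii) and compactness. All coefficients, for all frames, are therefore nonnegative once $r+2\ge\max_Bp/\min_Bp$.
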